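\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Learning Permutations from\\ Ulam and Cayley Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many learning problems the only feedback on a hypothesis is its loss. When the target is a ranking of $n$ items, the learner proposes rankings and is told their distance from the target. For the Ulam and Cayley distances a counting argument shows that about $n$ queries are needed. The query complexity of these problems was first studied some twenty years ago, and to our knowledge its order has remained open.

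We show that it is $\Theta(n)$ for both distances, with learners that run in polynomial time and never err. The Ulam learner is randomized and the Cayley learner is deterministic. Using the characters of the symmetric group, we also show that non-adaptive learning from Cayley distances has a sharp threshold at $2n\log n/\log\log n$ queries, and that uniformly random examples attain it.
\end{abstract}

\section{Introduction}

Distances between permutations are the standard loss functions for ranked data, and a classical account is \cite[Chapter 6]{Dia88}. Three of them count editing operations: adjacent swaps (Kendall), arbitrary swaps (Cayley), and moves of one item to a new position (Ulam). Each defines a problem of \emph{learning by distances}, a model introduced by Ben-David, Itai and Kushilevitz \cite{BIK95}. With exact answers, this is the black-box sorting problem of Droste, Jansen and Wegener \cite{DJW06}. They showed that $\Theta(n)$ queries are optimal for the Kendall distance. For the Ulam and Cayley distances the counting lower bound is $n-o(n)$, while the best published upper bound we know of is $O(n^2\log n)$, obtained by local search \cite{STW04}.

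Later work has concentrated on other kinds of feedback. The Hamming distance gives permutation Mastermind \cite{EGSS,LMS,Sub26}, which we do not treat here. Afshani et al.\ \cite{Afs} analyze a hidden permutation problem with randomized complexity $\Theta(n\log\log n)$, so a linear counting bound need not be tight. Hu et al.\ \cite{Hu23} recover strings from edit distances, with queries that may omit or repeat letters. For rankings that freedom would make a comparison of two items immediate. Our queries must contain every item exactly once, and the items that we wish to ignore may then determine the Ulam distance by themselves.

The closest technique is that of Martinsson and Su \cite{MS}, who solved ordinary Mastermind with linearly many queries by adapting a coin-weighing construction of Cantor and Mills \cite{CM66}. Martinsson \cite{Mar} extended it to games that split into subgames whose answers add. We use their recursion in Lemma \ref{lem-sort}. Our task is to extract additive answers from distances that are not sums over positions or pairs, and the main difficulty lies in the Ulam case.

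We prove the following results.
\begin{itemize}
\item A permutation can be learned from an expected $O(n)$ Ulam distances, which is optimal (Section \ref{sect-ulam}).
\item It can be learned deterministically from $O(n)$ Cayley distances, which is also optimal (Section \ref{sect-cayley-adaptive}).
\item Without adaptivity, $(2+o(1))n\log n/\log\log n$ Cayley distances are necessary and sufficient (Section \ref{sect-threshold}).
\end{itemize}

Section \ref{sect-model} describes the model, states the theorems, and gives a sorting procedure shared by both adaptive learners. Sections \ref{sect-ulam} and \ref{sect-cayley} treat the two distances in turn. Section \ref{sect-examples} works through two examples, and Section \ref{sect-conclusion} lists what remains open.

\section{Learning by Distances}
\label{sect-model}

Let $d$ be a known metric on the symmetric group $S_n$ and let $\pi\in S_n$ be an unknown target. The learner submits permutations $\sigma\in S_n$, receives the values $d(\sigma,\pi)$, and must output $\pi$. It is \emph{non-adaptive} if it chooses all its queries, possibly at random, before seeing any answer. The target does not depend on the learner's random choices. Logarithms are natural, and permutations are composed from right to left.

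We read $\pi$ as the list $\pi(1),\ldots,\pi(n)$. In the Ulam case we write $x\prec y$, and call $x$ smaller than $y$, if $x$ comes earlier in this list. For sets, $X\prec Y$ means that $x\prec y$ for all $x\in X$ and $y\in Y$. A \emph{word} is a list of distinct items, and $L(w)$ is the length of a longest $\prec$-increasing subsequence of the word $w$. The Ulam and Cayley distances are
\begin{align*}
d_U(\sigma,\pi)&=n-L\big(\sigma(1)\cdots\sigma(n)\big),\\
d_C(\sigma,\pi)&=n-\cyc(\pi^{-1}\sigma),
\end{align*}
where $\cyc$ counts cycles, including fixed points.

\begin{theorem}\label{thm-adaptive}
The adaptive query complexity is $\Theta(n)$ for both distances. More precisely:
\begin{itemize}
\item[i.] For $d_U$ there is a randomized learner that always outputs $\pi$ and, for every $\pi$, uses $O(n)$ queries and polynomial time in expectation.
\item[ii.] For $d_C$ there is a deterministic learner that uses $O(n)$ queries and polynomial time.
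\item[iii.] For either distance and a uniformly random target, any learner outputs $\pi$ within $n-2n/\log n$ queries with probability at most $e^{-n}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm-passive}
Fix $0<\varepsilon<2$, let $d=d_C$, and put $N=n\log n/\log\log n$.
\begin{itemize}
\item[i.] For every $\pi$, the distances from $m\ge(2+\varepsilon)N$ independent uniform permutations determine $\pi$ with probability $1-o(1)$.
\item[ii.] A non-adaptive learner with $m\le(2-\varepsilon)N$ queries identifies a uniformly random target with probability $o(1)$.
\end{itemize}
\end{theorem}

Thus for the Cayley distance, designing the queries in advance gains nothing to first order over random examples, whereas adaptivity gains a factor of order $\log n/\log\log n$.

Part iii of Theorem \ref{thm-adaptive} is the usual counting bound. Fix the learner's random choices. Each query has at most $n$ answers, so at most $n^t$ targets are correctly output within $t$ queries. Since $n!\ge(n/e)^n$, we have $n^t/n!\le e^{-n}$ for $t\le n-2n/\log n$.

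\subsection{Sums of comparisons}

Let $V$ be a set with an unknown linear order $\prec$. A \emph{separated query} is a list $(x_1,y_1),\ldots,(x_r,y_r)$ of pairs of distinct items such that
\[
\{x_1,y_1\}\prec\{x_2,y_2\}\prec\cdots\prec\{x_r,y_r\}.
\]
Its answer is the number of $i$ with $x_i\prec y_i$. The case $r=1$ is an ordinary comparison. The next lemma combines the recursion of \cite[Section 4]{MS} with linear-time selection; see also \cite[Theorem 2.5]{Mar}.

\begin{lemma}\label{lem-sort}
There is an absolute constant $K$ such that any $m$ items can be sorted deterministically, in polynomial time, with at most $Km$ separated queries.
\end{lemma}

\begin{proof}
We may assume that $m$ is a power of two. Otherwise add fewer than $m$ dummy items, in a known order above the real ones. Pairs containing a dummy are evaluated by the learner and dropped from each query.

By linear-time selection \cite{BFPRT}, there is a constant $c\ge1$ such that a set $X$ whose size is a power of two, at least $4$, can be split with $c|X|$ comparisons into
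\[
X_1\prec X_2\prec X_3,\qquad |X_1|=|X_2|=|X|/4.
\]
The procedure $\textsc{Prepare}(X)$ sorts $X$ directly if $|X|\le2$. Otherwise it performs this split and then prepares $X_1$ and $X_2$. It uses only ordinary comparisons, and by induction at most $2c|X|$ of them.

The procedure $\textsc{Finish}(X)$ sorts a prepared set using separated queries inside $X$. It does nothing if $|X|\le2$. Otherwise it runs
\[
\textsc{Finish}(X_1),\quad\textsc{Finish}(X_2),\quad\textsc{Prepare}(X_3)
\]
side by side until all three end, and then runs $\textsc{Finish}(X_3)$.

In one step of the joint run, let $Q_1,Q_2,Q_3$ be the three pending queries, where a procedure that has ended contributes the empty list. Call their answers $a_1,a_2,b$, so that $b\in\{0,1\}$. Let $Q_2$ have $r$ pairs, and form $\overline{Q}_2$ by exchanging the two entries of each. The concatenations $Q_1Q_2Q_3$ and $Q_1\overline{Q}_2$ are separated, because $X_1\prec X_2\prec X_3$. Their answers are
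\[
a_1+a_2+b\qquad\text{and}\qquad a_1+r-a_2.
\]
Their sum determines $2a_1+b$, hence $b$ and $a_1$, and then $a_2$. So two queries serve all three procedures.

If $F(m)$ is the worst-case cost of $\textsc{Finish}$ on $m$ items, then
\[
F(m)\le 2\max\{F(m/4),\,cm\}+F(m/2).
\]
Induction gives $F(m)\le4cm$, so the total cost is at most $6cm$. There are $O(m)$ procedure calls with $O(m)$ steps each, so the time is polynomial.
\end{proof}

\section{Learning with Ulam distance}
\label{sect-ulam}

An Ulam query reveals $L(w)$ for a word $w$ containing all $n$ items. If a separated query has $r$ pairs and answer $a$, then
\begin{equation}\label{eq-pairs}
L(x_1y_1x_2y_2\cdots x_ry_r)=r+a.
\end{equation}
By Lemma \ref{lem-sort}, we can therefore sort any set on whose words we can evaluate $L$. The obstacle is that the unused items must be placed somewhere in the query. We first overcome it for about $\sqrt n$ of the largest items, and then use those to overcome it for the rest.

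We repeatedly use the inequality $L(vu)\le L(v)+L(u)$ for concatenated words. We write $w\setminus u$ for the word $w$ with the letters of $u$ deleted.

\subsection{The top of a word}

Let $w$ be an arrangement of a non-empty set $R$. Among the increasing subsequences of $w$ of length $L(w)$, let $\theta(w)$ be the smallest possible last letter. Define the \emph{top} of $w$ by
\[
T(w):=\{x\in R:\ x\succ\theta(w)\}.
\]
It consists of the $|T(w)|$ largest items of $R$, and it is never all of $R$.

\begin{lemma}\label{lem-top}
Let $w$ be an arrangement of $R$.
\begin{itemize}
\item[i.] If the letters of a word $u$ lie in $T(w)$, then
\[
L\big((w\setminus u)\,u\big)=L(w)+L(u).
\]
\item[ii.] If $x\in R\setminus T(w)$, then $L\big((w\setminus x)\,x\big)\le L(w)$.
\end{itemize}
\end{lemma}

In particular, $x\in T(w)$ exactly when moving $x$ to the end of $w$ raises $L$. The learner can thus find the top and evaluate $L$ on it without ever locating a longest increasing subsequence.

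\begin{proof}
For i, take an increasing subsequence of $w$ of length $L(w)$ that ends in $\theta(w)$. All its letters are smaller than all letters of $u$. It therefore survives in $w\setminus u$ and can be continued by any increasing subsequence of $u$. This gives the lower bound. The upper bound follows from $L(w\setminus u)\le L(w)$.

For ii, an increasing subsequence of length $L(w)+1$ would have to end in $x$. Removing $x$ would leave an increasing subsequence of $w$ of length $L(w)$ whose last letter is smaller than $x\preceq\theta(w)$. This contradicts the definition of $\theta(w)$.
\end{proof}

The top of a word can be empty. The next lemma shows that it is usually large for a random word.

\begin{lemma}\label{lem-size}
Let $w$ be a uniformly random arrangement of $m$ items. Then $\E L(w)\le2\sqrt m$, and for integers $1\le s\le m$,
\[
\Pr\big[\,|T(w)|<s\,\big]\le\frac{s}{\sqrt{m-s+1}}.
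\]
\end{lemma}

\begin{proof}
Let $w^{(j)}$ be the restriction of $w$ to its $j$ smallest items, which is a uniform arrangement of them. Let $E_j$ be the event $L(w^{(j)})>L(w^{(j-1)})$. We use the inequality
\begin{equation}\label{eq-vk}
\Pr[E_j]\le j^{-1/2}
\end{equation}
of Vershik and Kerov \cite{VK85}, and recall its proof (see \cite[Chapter 1]{Rom15}).

The Robinson--Schensted correspondence is a bijection from arrangements of $j$ items to pairs $(P,Q)$ of standard Young tableaux of a common shape of size $j$. The $i$th entry in the first row of $P$ is the smallest last letter of an increasing subsequence of length $i$. So $E_j$ holds exactly when the largest letter lies in the first row of $P$. Let $f_\lambda$ count the standard tableaux of shape $\lambda$, and let $\lambda^+$ be $\lambda$ with a box added to its first row. By Cauchy--Schwarz and the identity $\sum_{\lambda\vdash k}f_\lambda^2=k!$,
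\[
\Pr[E_j]=\frac1{j!}\sum_{\lambda\vdash j-1}f_\lambda f_{\lambda^+}
\le\frac{\sqrt{(j-1)!\,j!}}{j!}=j^{-1/2}.
\]

Each new letter raises $L$ by at most one, so $\E L(w)=\sum_{j\le m}\Pr[E_j]\le2\sqrt m$. If $\theta(w)$ is the $j$th smallest item, then $E_j$ holds and $|T(w)|=m-j$. Hence $|T(w)|<s$ implies one of $E_{m-s+1},\ldots,E_m$. A union bound with \eqref{eq-vk} finishes the proof.
\end{proof}

\subsection{The learner}

The learner maintains a partition of the items into sets $R\prec H$, where $R$ is non-empty and the order on $H$ is known. Initially $H$ is empty. Write $H^\uparrow$ and $H^\downarrow$ for the increasing and decreasing arrangements of $H$. The decreasing arrangement has no effect on a query, while a long enough increasing arrangement masks whatever follows it.

\begin{lemma}\label{lem-mask}
Let $w$ be an arrangement of $R$.
\begin{itemize}
\item[i.] $L(H^\downarrow w)=L(w)$.
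\item[ii.] If $L(w)\le|H|$, then every word $u$ with letters in $R$ satisfies
\[
L\big(u\,H^\uparrow(w\setminus u)\big)=L(u)+|H|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
In $H^\downarrow w$, a letter of $H$ has only larger letters before it and only smaller letters after it. It lies in no increasing subsequence of length two, which proves i.

For ii, an increasing subsequence of $u$ can be continued by all of $H^\uparrow$, which gives the lower bound. Since $R\prec H$,
\[
L\big(H^\uparrow(w\setminus u)\big)=\max\{|H|,\,L(w\setminus u)\}=|H|,
\]
which gives the upper bound.
\end{proof}

By part i, one legal query evaluates $L$ on any arrangement of $R$. The learner repeats the following round.
\begin{enumerate}
\item Draw a uniform arrangement $w$ of $R$ and evaluate $L(w)$.
\item If $L(w)\le|H|$, sort $R$ by Lemma \ref{lem-sort}, answering separated queries through \eqref{eq-pairs} and Lemma \ref{lem-mask}(ii). Output the sorted $R$ followed by $H^\uparrow$, and stop.
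\item Otherwise find $T(w)$ by evaluating $L((w\setminus x)x)$ for each $x\in R$.
\item Sort $T(w)$ by Lemma \ref{lem-sort}, answering separated queries through \eqref{eq-pairs} and Lemma \ref{lem-top}(i). Move $T(w)$ from $R$ to $H$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm-adaptive}(i)]
We may assume $n\ge100$, since for smaller $n$ the learner can query every permutation. The set $T(w)$ is a proper subset of $R$ consisting of its largest items. So step 4 preserves the stated properties of $R$ and $H$, and the output is always correct.

Each item takes part in one call of Lemma \ref{lem-sort}, and each separated query costs one Ulam query. These calls cost at most $Kn$ queries in total. Apart from them, a round costs at most $n+1$ queries. It remains to bound the expected number of rounds. The probabilities below are conditional on all earlier rounds.

Suppose a round starts with $|H|<3\sqrt n$, and put $s=\lceil\sqrt n/4\rceil$. Then $s\le0.35\sqrt n$ and
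\[
|R|-s+1\ge n-3.25\sqrt n\ge0.675\,n.
\]
Lemma \ref{lem-size} gives $\Pr[|T(w)|<s]\le0.35/\sqrt{0.675}<1/2$. So with probability at least $1/2$ the round either stops the learner or adds at least $\sqrt n/4$ items to $H$. Twelve such additions give $|H|\ge3\sqrt n$. The expected number of rounds of this kind is therefore at most $24$.

Suppose instead that a round starts with $|H|\ge3\sqrt n$. Since $\E L(w)\le2\sqrt n$, Markov's inequality shows that the learner stops with probability at least $1/3$. The expected number of these rounds is at most $3$.

The expected number of queries is at most $27(n+1)+Kn$, and each round takes polynomial time.
\end{proof}

\section{Learning with Cayley distance}
\label{sect-cayley}

We first reduce the adaptive problem to Lemma \ref{lem-sort}, and then analyze random queries through characters.

\subsection{Adaptive queries}
\label{sect-cayley-adaptive}

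Multiplying a permutation on the right by a transposition $(x\;y)$ merges the cycles of $x$ and $y$ if they differ, and splits their common cycle otherwise.

Start with $\sigma_0$ equal to the identity, and query it. For $j=2,\ldots,n$, query $\sigma_0\cdot(1\;j)$, and make this the new $\sigma_0$ if the distance went up. After step $j$ the points $1,\ldots,j$ lie in one cycle of $\pi^{-1}\sigma_0$. Thus after $n$ queries, $\rho:=\pi^{-1}\sigma_0$ is an $n$-cycle, and a query $\sigma_0\gamma$ reveals $\cyc(\rho\gamma)$.

In this subsection we order $\{2,\ldots,n\}$ by
\[
\rho(1)\prec\rho^2(1)\prec\cdots\prec\rho^{n-1}(1).
\]
Sorting this set determines $\rho$, and hence $\pi=\sigma_0\rho^{-1}$. The following lemma answers each separated query with one Cayley query. Together with Lemma \ref{lem-sort}, it proves Theorem \ref{thm-adaptive}(ii).

\begin{lemma}\label{lem-cycles}
Let $(x_1,y_1),\ldots,(x_r,y_r)$ be a separated query with answer $a$, and put $\gamma_i=(x_i\;y_i)(1\;y_i)$. Then
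\[
\cyc(\rho\gamma_1\cdots\gamma_r)=1+2(r-a).
\]
\end{lemma}

\begin{proof}
We multiply by the factors in order and maintain the following property. Before $\gamma_i$ is applied, the cycle through $1$, written starting from $1$, ends in an increasing list that contains pairs $i,\ldots,r$. This holds for $i=1$.

Let $\{u,v\}=\{x_i,y_i\}$ with $u\prec v$. The cycle through $1$ has the form $(1,A,u,B,v,C)$ for possibly empty lists $A,B,C$. Here $C$ is increasing and contains all later pairs. Multiplication by $(u\;v)$ splits this cycle into $(1,A,u,C)$ and $(B,v)$. Further multiplication by $(1\;y_i)$ gives
\[
\begin{cases}
(1,B,v,A,u,C)&\text{if }y_i=v,\\
(1,C)\,(A,u)\,(B,v)&\text{if }y_i=u.
\end{cases}
\]
In both cases the cycle through $1$ ends in $C$, so the property persists. The number of cycles is unchanged if $x_i\prec y_i$, and grows by two otherwise.
\end{proof}

\subsection{Characters and collisions}

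For a uniform query $\sigma$, the permutation $g=\sigma^{-1}\pi$ is uniform. So the probability that $\sigma$ is equally far from $\pi$ and from $\pi\tau$ is
\[
p(\tau):=\Pr_g[\cyc(g)=\cyc(g\tau)].
\]

\begin{lemma}\label{lem-collision}
There are absolute constants $c_0,C_0>0$ such that, for every $n$ and every $\tau\in S_n$ moving exactly $s\ge2$ points,
\[
p(\tau)\le\min\big\{e^{-c_0},\ C_0/\sqrt{\log s}\big\}.
\]
\end{lemma}

The proof diagonalizes a bi-invariant kernel by characters. This is a classical device \cite{Dia88}, stated for the squared distance kernel in \cite[Theorem III.1]{BK}. We apply it to the indicator of each sphere.

We need three facts about the irreducible characters $\chi_\lambda$ of $S_s$, whose degrees are $\chi_\lambda(e)=f_\lambda$.
\begin{itemize}
\item[(a)] They are real and form a basis of the class functions. For uniform $g$, the mean of $\chi_\lambda(g)\chi_\mu(g\tau)$ is $\chi_\lambda(\tau)/f_\lambda$ if $\lambda=\mu$, and is zero otherwise \cite[Chapter 2]{Isa76}.
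\item[(b)] For $s\ge5$, every irreducible character other than the trivial and sign characters has degree at least $s-1$ \cite{JK81}.
\item[(c)] (Larsen and Shalev \cite{LS08}.) For each $\eta>0$ and all sufficiently large $s$, we have $|\chi_\lambda(\tau)|\le f_\lambda^{1/2+\eta}$ for all $\lambda$ and all $\tau\in S_s$ without fixed points.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem-collision}]
Let $Y$ be the set of points moved by $\tau$. Let $g_Y$ be the permutation of $Y$ obtained by deleting all other points from the cycles of $g$. Deleting one point is an $n$-to-one map from $S_n$ onto $S_{n-1}$, so $g_Y$ is uniform. Since $g$ and $g\tau$ agree outside $Y$, they have the same cycles disjoint from $Y$, and $(g\tau)_Y=g_Y\,\tau|_Y$. We may therefore compute $p(\tau)$ in $S_s$, where $\tau$ has no fixed points.

Expand $\one[\cyc(g)=t]=\sum_\lambda a_{t,\lambda}\chi_\lambda(g)$, and put $W_\lambda=\sum_t a_{t,\lambda}^2\ge0$. Applying (a) and summing over $t$ gives
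\begin{equation}\label{eq-spectral}
p(\tau)=\sum_\lambda W_\lambda\,\frac{\chi_\lambda(\tau)}{f_\lambda}.
\end{equation}
The same identity at $\tau=e$ shows that $\sum_\lambda W_\lambda=1$.

Let $q_t=\Pr[\cyc(g)=t]$. The coefficient $a_{t,\lambda}$ is $q_t$ for the trivial character and $(-1)^{s-t}q_t$ for the sign character. Each of these two characters thus has weight $\sum_tq_t^2\le\max_tq_t$. For the others we use (b), and (c) with $\eta=1/6$. For large $s$, \eqref{eq-spectral} yields
\begin{equation}\label{eq-two}
p(\tau)\le2\max_tq_t+(s-1)^{-1/3}.
\end{equation}

The cycle count of a uniform element of $S_s$ is distributed as a sum of independent Bernoulli variables with means $1,\frac12,\ldots,\frac1s$. Its variance $v$ is at least $\log s-2$. For a Bernoulli variable with mean $b$ and for $|\xi|\le1/2$,
\begin{align*}
|1-b+be^{2\pi i\xi}|^2&=1-4b(1-b)\sin^2(\pi\xi)\\
&\le e^{-16b(1-b)\xi^2},
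\end{align*}
where $\pi$ denotes the usual constant. Fourier inversion now gives
\[
\max_tq_t\le\int_{\mathbb R}e^{-8v\xi^2}\,d\xi\le v^{-1/2}.
\]
With \eqref{eq-two}, this proves $p(\tau)\le C_0/\sqrt{\log s}$ for large $s$. Enlarging $C_0$ covers all $s\ge2$.

This bound is at most $1/2$ for all but finitely many $s$. For each remaining $s$, the choice $g=e$ shows that $p(\tau)\le1-1/s!$. Hence $c_0$ exists.
\end{proof}

\subsection{The non-adaptive threshold}
\label{sect-threshold}

Given Lemma \ref{lem-collision}, the proof follows the pattern of the coin-weighing bounds of Erd\H{o}s and R\'enyi \cite{ER63}.

\begin{proof}[Proof of Theorem \ref{thm-passive}]
For i, the probability that a second permutation agrees with all $m$ answers is at most $\sum_{\tau\ne e}p(\tau)^m$. At most $n^s$ permutations move exactly $s$ points. Splitting the sum at $s=\sqrt n$ bounds it by
\[
\sqrt n\,n^{\sqrt n}e^{-c_0m}+n!\left(\frac{2C_0^2}{\log n}\right)^{m/2}.
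\]
The first term tends to zero. The logarithm of the second is at most
\[
n\log n-\big(1+\varepsilon/2-o(1)\big)\,n\log n,
\]
so it tends to zero as well.

For ii, fix the learner's random choices, and with them its queries $\sigma_1,\ldots,\sigma_m$. For a uniform target, $z_i=\cyc(\sigma_i^{-1}\pi)$ has mean $h=\sum_{j\le n}1/j$ and variance at most $h$. Put $D=h\log\log n$. By Markov's inequality,
\begin{equation}\label{eq-ball}
\sum_{i=1}^m(z_i-h)^2\le mD
\end{equation}
fails with probability at most $1/\log\log n$. The number of integer vectors that satisfy \eqref{eq-ball} is at most
\[
e^m\Big(\sum_{z\in\mathbb Z}e^{-(z-h)^2/D}\Big)^m
\le\big(e(1+2\sqrt D)\big)^m,
\]
where we bounded the sum of a unimodal function by its maximum plus its integral. The logarithm of the right side is
\[
\big(\tfrac12+o(1)\big)\,m\log\log n\le\big(1-\varepsilon/2+o(1)\big)\,n\log n.
\]
So there are $o(n!)$ such vectors. Each leads to a correct output for at most one target. The success probability is therefore at most $1/\log\log n+o(1)$.
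\end{proof}

\section{Examples}
\label{sect-examples}

We trace the Ulam learner on a small instance, and then apply Lemma \ref{lem-sort} to one more kind of feedback.

\begin{example}
Let $n=9$, and name the items by their ranks, which the learner does not know. Suppose the first round draws
\[
w=6\,1\,9\,3\,8\,4\,7\,2\,5.
\]
Then $L(w)=4$, and the subsequence $1\,3\,4\,5$ gives $\theta(w)=5$. Moving a letter to the end raises $L$ exactly for the letters $6,7,8,9$. Once the learner knows that $\{6,7\}\prec\{8,9\}$, it can ask the separated query $(7,6),(8,9)$ by submitting
\[
1\,3\,4\,2\,5\;\;7\,6\,8\,9.
\]
Here $L=7=4+2+1$, so one of the two pairs is in order.

Suppose the next round draws $w=3\,1\,4\,2\,5$, for which $L(w)=3\le|H|$. Every word on the remaining items can now be evaluated. For instance $2\,1\;6\,7\,8\,9\;3\,4\,5$ has $L=5$, which shows that $L(2\,1)=1$.
\end{example}

\begin{example}
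Another measure considered in \cite{DJW06} is the number of increasing runs of the query, for which the upper bound given there is $O(n\log n)$. This feedback is equivalent to the number of ascents $A(w)=|\{i:w_i\prec w_{i+1}\}|$. We show that its query complexity is also $\Theta(n)$. The counting bound applies unchanged, and for the upper bound we assume $n\ge6$.

Arrange the items on a circle, and cut it between an item $x$ and its successor $y$. The resulting word has $A=k-\one[x\prec y]$, where $k$ does not depend on the cut. Both values of the indicator occur, so the $n$ cuts reveal all $n$ comparisons around the circle. This gives three disjoint pairs of known order.

Any two items $x,y$ avoid one of these pairs. They can therefore be compared by two cuts of a circle on which both pairs are adjacent. We find the largest item $z$ with $O(n)$ queries in this way.

For a separated query on the other items with answer $a$, let $J$ list the items that are neither in the query nor equal to $z$. Then
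\[
A(x_1y_1\cdots x_ry_rzJ)-A(y_1x_1\cdots y_rx_rzJ)=2a-r,
\]
and Lemma \ref{lem-sort} completes a deterministic $O(n)$ learner.
\end{example}

\section{Conclusion}
\label{sect-conclusion}

A ranking of $n$ items can be learned from $\Theta(n)$ values of its Ulam or Cayley loss, using only rankings as queries. In both cases $O(n)$ preparatory queries suffice to make the distance report sums of comparisons. For the Cayley distance, a character expansion also gives the non-adaptive complexity with its leading constant.

Several questions remain. Our Ulam learner needs randomness, and we do not know whether a deterministic learner can match it. We have not determined the leading constants in Theorem \ref{thm-adaptive}, or the non-adaptive complexity of the Ulam distance. Finally, Theorem \ref{thm-passive} concerns identification of each fixed target, and it does not supply an efficient decoder.

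\end{document}
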